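# On the Joint Typicality of Randomly Permuted Sequences: An Exact Criterion for the Total Correlation Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number of correlated i.i.d. sequences over finite alphabets are permuted separately. Averaged over all permutations, the probability that the result is jointly typical decays with an exponent equal to the total correlation $C$. This paper determines exactly when almost every individual permutation vector has the same exponent. The criterion is $B^*=0$, where $B^*$ is the largest value of a Bethe functional over the fixed points of a recursion on channels. If $B^*>0$, the exponent of almost every permutation vector is strictly larger than $C$, although its value is not determined here. In both cases, the permutation vectors that account for the average are shown to have exponent $C-B^*$. This is the replica-symmetric formula for the planted permutation model. It is proved for every fixed finite-alphabet distribution, with no convexity, symmetry or positivity assumption. The main step is a Harris-type correlation inequality in the degradation order of channels.

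## I. Introduction

Many achievability proofs in information theory rest on one estimate. If $k$ sequences are independent, the probability that they are jointly typical for a law with the same marginals is about $e^{-nC}$, where $C$ is the total correlation of that law [5]. In graph and database matching, the competing sequences are not independent. They are permutations of the true, correlated sequences, and the estimate has to be reconsidered.

Shirani, Garg and Erkip [1], [2] studied this question. For two sequences, they showed that the probability of joint typicality depends only on the cycle structure of the relative permutation. For $k$ sequences, they bounded it in terms of the coincidences among the permutations. When there are no coincidences, the exponent in [1] is $C/(k(k-1)b_k)$, where $b_k$ is a Bell number. Cycle decompositions are unavailable for $k\ge3$, a difficulty also noted in [3]. Later work on matching several graphs or databases [3], [4] concerns recovery thresholds rather than the exponent of an individual permutation vector.

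We ask when the classical estimate remains true for almost every permutation vector. For fixed $k$ and a fixed finite-alphabet source, Theorem 1 gives a necessary and sufficient condition. Theorem 2 gives the exact exponent of the permutation vectors that dominate the average, and hence a union bound.

In statistical physics this is a condensation problem, and the form of the answer is predicted by the cavity method [9]. The rigorous results closest to ours are the following.

- The first moment corresponds to Bowen's $f$-invariant [6]. Second-moment arguments give sufficient conditions in related models [7], [8].
- Coja-Oghlan, Krzakala, Perkins and Zdeborová [10] proved the replica-symmetric formula and located condensation for sparse factor graphs satisfying a convexity hypothesis. The extension to prescribed degrees [11] keeps such a hypothesis. Arbitrary sources need not satisfy it.
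- Yu and Polyanskiy [12] treated the symmetric two-community block model by proving uniqueness of the nontrivial fixed point.
- For sparse block models without convexity, Dominguez and Mourrat obtained a one-sided Hamilton–Jacobi bound [13]. They also represented the limit by a critical point that is left unspecified [14].
- For Gaussian observations, the correct solution is selected by convexity of the free energy [15]. This property can fail for other channels [16].

To our knowledge, the formula was not previously known for arbitrary sources.

The new observation is that convexity is needed only along chains of degraded channels, where it follows from data processing. An inequality of Harris type [17] then turns a local average of the free energy into a supersolution, which can be compared with every fixed point.

The other ingredients are adapted from earlier work: monotonicity of the Bethe functional under density evolution [18], adaptive interpolation [19], the Hamilton–Jacobi viewpoint [13], the Aizenman–Sims–Starr scheme [20], decorrelation by revealing symbols [21], the blowing-up property [22], and planting [23].

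Section II introduces the required functionals. Section III states the main results. Section IV describes the interpolating model used to prove them, and Section V concludes. Proofs are in the appendices.

*Notation:* Logarithms are natural, $\Lambda(x)=x\log x$, and $[k]=\{1,\dots,k\}$. The permutations of $[n]$ form the set $\mathcal S_n$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. A term is $o_P(n)$ if its ratio to $n$ tends to zero in probability. The letter $c$ denotes positive constants independent of $n$.

## II. Preliminaries

Fix $k\ge2$, finite alphabets $\mathcal X_1,\dots,\mathcal X_k$, and laws $P,Q$ on their product with the same marginals $p_1,\dots,p_k$. We discard unused letters, so each $p_i$ is positive, but $P$ and $Q$ may have zeros. The source $X$ is a $k\times n$ array whose columns are i.i.d. with law $P$. The setting of [1] is $Q=P$.

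**Definition 1 (Permuted Typicality).** For $\pi=(\pi_1,\dots,\pi_k)\in\mathcal S_n^k$, let $\pi X$ be the array with entries $X_{i,\pi_i(j)}$. Let $\mathcal A^n_\epsilon(Q)$ be the set of arrays whose joint type differs from $Q$ by at most $\epsilon$ in every entry. Define
$$f_\epsilon(\pi)=\Pr\big(\pi X\in\mathcal A_\epsilon^n(Q)\big).$$

Let $\Pi$ be independent of $X$, with the uniform law $u_n$ on $\mathcal S_n^k$. The total correlation of a law $V$ is $C(V)=\sum_iH(V_i)-H(V)$, and we write $C=C(Q)$. For joint types $P',Q'$ with equal marginals, the method of types [5] gives
$$\Pr(X\text{ has type }P',\ \Pi X\text{ has type }Q')=e^{-n[D(P'\|P)+C(Q')]+O(\log n)}.\tag{1}$$
Such a pair exists within $O(1/n)$ of $(P,Q)$ with $P'\ll P$. To obtain it, round both laws and then change $O(1)$ letters in the second array. Hence, with $\epsilon_n=n^{-1/3}$,
$$\mathbb Ef_{\epsilon_n}(\Pi)=e^{-nC+O(n^{2/3}\log n)},\qquad \mathbb Ef_\epsilon(\Pi)\le e^{-n(C-\omega(\epsilon))+o(n)},\tag{2}$$
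where $\omega(\epsilon)\to0$ as $\epsilon\to0$.

**Definition 2 (Channels).** A channel with input law $p_i$ is identified with the law of the posterior distribution of its input. Thus the set $\mathcal M_i$ of channels consists of the probability measures on the simplex over $\mathcal X_i$ with mean $p_i$. The useless channel is $\mathbf o$, the noiseless channel is $\mathbf e$, and $I(a)$ is the mutual information of $a$. We write $a\preceq a'$ if $a$ is a degraded version of $a'$.

The set $\mathcal M_i$ is convex and weakly compact. A convex combination is time sharing with an index known to the receiver. By Blackwell's theorem [24], $a\preceq a'$ if and only if $\int F\,da\le\int F\,da'$ for every continuous convex $F$. Consequently:

- the order is closed and is preserved by mixtures;
- monotone sequences converge;
- $a\preceq a'$ and $I(a)=I(a')$ imply $a=a'$.

**Definition 3 (Channel Functionals).** For $a,b\in\mathcal M_i$, let $\langle a,b\rangle$ be the mutual information between the outputs of $a$ and $b$ when they act independently on a common input.

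For $a=(a_1,\dots,a_k)\in\prod_i\mathcal M_i$, draw $(X_1,\dots,X_k)\sim P$ and pass each $X_i$ independently through $a_i$ to obtain $Y_i$. Let
$$\psi_P(a)=D\Big(P_{Y_1\cdots Y_k}\,\Big\|\,\prod_iP_{Y_i}\Big),$$
and let $T_i^P(a)$ be the channel from $X_i$ to $(Y_j)_{j\ne i}$. Define $\psi_Q$ and $T^Q$ in the same way.

With independent posteriors $\mu\sim a$, $\mu'\sim b$ and $\mu_i\sim a_i$,
$$\langle a,b\rangle=\mathbb E\,\Lambda\Big(\sum_x\frac{\mu(x)\mu'(x)}{p_i(x)}\Big),\qquad \psi_P(a)=\mathbb E\,\Lambda\Big(\sum_xP(x)\prod_i\frac{\mu_i(x_i)}{p_i(x_i)}\Big).$$
These functionals and the maps $T_i^P$ are continuous, and they are affine in each argument. We extend $\langle\cdot,\cdot\rangle$ bilinearly to differences of channels. The chain rule gives
$$\psi_P(a)=\psi_P(a)\big|_{a_i=\mathbf o}+\langle a_i,T_i^P(a)\rangle .\tag{3}$$

**Definition 4 (Bethe Value).** A pair $(a,b)$ of channel vectors is a fixed point if $b=T^P(a)$ and $a=T^Q(b)$. The Bethe value of $(P,Q)$ is
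$$B^*=\max_{(a,b)\text{ fixed}}\Big[\psi_P(a)+\psi_Q(b)-\sum_{i=1}^k\langle a_i,b_i\rangle\Big].$$

The maximum exists by compactness. The useless channels form a fixed point, so $B^*\ge0$.

## III. Typicality under Random Permutations

The laws $P,Q$ and the number $k$ are fixed as in Section II.

**Theorem 1.** Let $\Pi$ be uniform on $\mathcal S_n^k$.

i) If $B^*=0$, then for every $\delta>0$ and every sufficiently small fixed $\epsilon>0$, w.h.p.
$$e^{-n(C+\delta)}\le f_\epsilon(\Pi)\le e^{-n(C-\delta)}.$$

ii) If $B^*>0$, there is $\delta>0$ such that for every sufficiently small fixed $\epsilon>0$, w.h.p.
$$f_\epsilon(\Pi)\le e^{-n(C+\delta)}.$$

*Proof.* Appendix E.

In case ii), the average in (2) comes from exceptional permutation vectors. The next theorem describes them.

**Theorem 2.** Let $\epsilon_n=n^{-1/3}$, and let $\Pi^*$ have the law $\nu_n$ of $\Pi$ conditioned on $\Pi X\in\mathcal A^n_{\epsilon_n}(Q)$. Then
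$$d_n:=\frac1nD(\nu_n\|u_n)\longrightarrow B^*,$$
and
$$-\frac1n\log f_{\epsilon_n}(\Pi^*)\longrightarrow C-B^*\quad\text{in probability.}$$

*Proof.* Appendix D.

Thus the sum $\sum_\pi f_{\epsilon_n}(\pi)$ is carried by a fraction $e^{-nB^*+o(n)}$ of the permutation vectors, each of which contributes $e^{-n(C-B^*)+o(n)}$.

**Example 1.** Let $Q=P$ be the law of $k\ge3$ identical letters of entropy $H>0$. The noiseless channels form a fixed point of value $2(k-1)H-kH=(k-2)H$. Hence case ii) applies.

**Proposition 1.**

i) Suppose there are $\lambda_i\in[0,1]$ such that every law $V$ on the product alphabet satisfies
$$\sum_i\lambda_iD(V_i\|p_i)\le D(V\|P),\qquad \sum_i(1-\lambda_i)D(V_i\|p_i)\le D(V\|Q).$$
Then $B^*=0$. In particular, $B^*=0$ whenever $k=2$.

ii) Let $k\ge3$ and $0<\rho<1$. Let $Q=P$ be the law of $X_i=SN_i$, where $S$ is a uniform sign and the $N_i$ are independent signs of mean $\sqrt\rho$, independent of $S$. Then $B^*=0$ if and only if $(k-1)\rho^2\le1$.

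*Proof.* Appendix F.

**Remark 1.** The inequalities in part i) describe the hypercontractivity ribbons of $P$ and $Q$ [26].

**Remark 2.** Allowing $Q\ne P$ includes familiar planted models. If $Q$ is supported on constant vectors, the columns of $\Pi X$ act as variables of degree $k$, and $P$ is an arbitrary factor with the prescribed marginals. Theorem 2 permits attractive and repulsive factors, hard constraints, and any number of fixed points.

## IV. Partially Observed Permutations

The pair $(X,\Pi^*)$ defines a bipartite graph. Its left vertices are the columns of $X$, and its right vertices are the columns of $\Pi^*X$. An edge of color $i$ joins right vertex $j$ to left vertex $\Pi^*_i(j)$. We study graphs in which some of these edges are missing or are replaced by noisy observations.

We begin with three properties of the bilinear form.

**Lemma 1.**

i) If $a\preceq a'$ and $b\preceq b'$, then $\langle a'-a,b'-b\rangle\ge0$.

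ii) Let $w$ be a finite vector of independent real random variables. If the channels $a(w)$ and $b(w)$ are nondecreasing in every coordinate of $w$, then
$$\mathbb E\langle a(w),b(w)\rangle\ge\langle\mathbb Ea(w),\mathbb Eb(w)\rangle.$$

iii) If $\langle a,b\rangle=\langle a,b'\rangle$ for every $a$, then $b=b'$.

*Proof.* Appendix A.

Fix $\eta>0$. Choose finite sets $\mathcal W_i\subset\mathcal M_i$ of finite-output channels, containing $\mathbf e$, such that for every $a\in\mathcal M_i$ some $W\in\mathcal W_i$ satisfies
$$\sup_b|\langle a-W,b\rangle|\le\eta.\tag{4}$$
Such sets exist by compactness and quantization of the posterior.

A parameter $z$ consists of

- vertex densities $\alpha^{\rm L},\alpha^{\rm R}>0$;
- edge densities $t_i\ge0$;
- probe densities $h^{\rm L}_{i,W},h^{\rm R}_{i,W}\ge0$ for $W\in\mathcal W_i$.

We require $t_i+\sum_Wh^S_{i,W}\le\alpha^S$ for every color $i$ and side $S\in\{{\rm L},{\rm R}\}$. Let $\Omega$ be the convex set on which these last inequalities are strict. The point $z^*$ has $\alpha^{\rm L}=\alpha^{\rm R}=t_i=1$ and $h=0$.

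**Definition 5 (Interpolated Bethe Value).** Put
$$\tilde a_i=\mathbf o+\frac1{\alpha^{\rm L}}\Big[t_i(a_i-\mathbf o)+\sum_Wh^{\rm L}_{i,W}(W-\mathbf o)\Big],$$
and define $\tilde b_i$ likewise from $b_i$, $\alpha^{\rm R}$ and $h^{\rm R}$. Let
$$B_z(a,b)=\alpha^{\rm L}\psi_P(\tilde a)+\alpha^{\rm R}\psi_Q(\tilde b)-\sum_it_i\langle a_i,b_i\rangle .$$
The pair $(a,b)$ is fixed at $z$ if $(a,b)=(T^Q(\tilde b),T^P(\tilde a))$. It is subfixed if this holds with $\preceq$ in every coordinate, and superfixed if it holds with $\succeq$. Let $\Phi(z)$ be the maximum of $B_z$ over the pairs fixed at $z$.

The function $\Phi$ is upper semicontinuous, and $\Phi(z^*)=B^*$. By (3), the partial derivatives of $B_z$ at a fixed pair are
$$\partial_{t_i}B_z=\langle a_i,b_i\rangle,\qquad \partial_{h^{\rm L}_{i,W}}B_z=\langle W,b_i\rangle,\qquad \partial_{h^{\rm R}_{i,W}}B_z=\langle a_i,W\rangle.\tag{5}$$

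**Lemma 2.** If $(a,b)$ is subfixed at $z$, there is a fixed pair above it with value at least $B_z(a,b)$. If $(a,b)$ is superfixed, there is such a fixed pair below it.

*Proof.* Appendix A.

**Definition 6 (Decorated Graph).** Each left or right vertex has a label in $\prod_i\mathcal X_i$ and $k$ sockets. The socket of color $i$ carries the $i$th letter of the label. Each socket has one of the following *roles*:

- it is vacant;
- it is joined by an edge to a socket on the other side with the same color and letter;
- it is probed by a channel $W\in\mathcal W_i$ and displays an output.

Vertices may also carry binary tags. We write $\sigma$ for the labels and $O$ for all the other data.

The *census* counts the vertices by side, tag, label, roles and outputs. A random decorated graph is *exchangeable* if it is uniform given its census. The distance between two graphs is the number of vertices at which their data or neighbors differ.

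**Lemma 3.** Consider exchangeable graphs with $O(n)$ vertices.

i) The uniform graphs for two censuses at $\ell_1$ distance $d$ can be coupled at distance $O(d)$.

ii) Given the census, a 1-Lipschitz function deviates from its mean by more than $r$ with probability at most $2e^{-cr^2/n}$.

iii) Suppose the census is w.h.p. within $n^{9/10}$ of a deterministic vector. Then this vector determines $H(\sigma|O)$ up to $o(n)$. Moreover, $\log\Pr(O)$ is within $o_P(n)$ of a deterministic number.

*Proof.* Appendix B.

**Definition 7 (Partially Observed Model).** For $z\in\Omega$, the graph $G_n(z)$ has $\lfloor n\alpha^{\rm L}\rfloor$ left and $\lfloor n\alpha^{\rm R}\rfloor$ right vertices. Their labels are independent, with laws $P$ and $Q$ respectively. We insert $\lfloor nt_i\rfloor$ edges of color $i$ and $\lfloor nh^S_{i,W}\rfloor$ probes of each kind.

Each edge or probe draws an independent letter from $p_i$. It then occupies a uniformly chosen vacant socket with that color and letter, on both sides for an edge and on side $S$ for a probe. A probe displays the output of $W$ on its letter. In the exponentially unlikely event that the sockets run out, all labels and letters are disclosed instead. Define
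$$\phi_n(z)=\frac1nH(\sigma|O)-\alpha^{\rm L}H(P)-\alpha^{\rm R}H(Q)+\sum_it_iH(p_i)+\sum_{S,i,W}h^S_{i,W}I(W).$$

**Lemma 4.** Every subsequence of the integers has a further subsequence along which $\phi_n$ converges on $\Omega$ to a Lipschitz function $\phi$. Extend $\phi$ by continuity. Then $\phi=\Phi$ at the points of $\Omega$ where all $t_i=0$, and along the subsequence
$$\phi(z^*)=\lim d_n,\qquad \phi(z^*/2)=\tfrac12\lim d_{\lfloor n/2\rfloor}.$$

*Proof.* Appendix C.

**Definition 8 (Elementary Directions).** The following directions $v$ at $z$ are elementary. Each has a gain $g_v(a,b)$.

1. The coordinate directions of $t_i$, $h^{\rm L}_{i,W}$ and $h^{\rm R}_{i,W}$. Their gains are the three expressions in (5).
2. The left star direction $v^{\rm L}$. Its $(\alpha^{\rm L},t,h^{\rm L})$ components are those of $z/\alpha^{\rm L}$, and its other components vanish. Its gain is $\psi_P(\tilde a)$.
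3. The directions obtained from $v^{\rm L}$ by setting all components of one color $i$ to zero, and then optionally setting one $h^{\rm L}_{i,W}$ component to one. The gain is $\psi_P(\tilde a)$ with $\tilde a_i$ replaced by $\mathbf o$ or by $W$, respectively.
4. The right star direction $v^{\rm R}$ and its modifications, defined symmetrically.

**Lemma 5.** Let $\phi$ be a limit as in Lemma 4.

i) If $\phi$ is differentiable at an interior point $z$, there is a pair $(a,b)$ such that $\partial_v\phi(z)=g_v(a,b)$ for all elementary $v$.

ii) There are pairs $(a^n(z),b^n(z))$, nondecreasing in $(t,h)$, with the following property. If $\phi$ is differentiable in $(t,h)$ at an interior point $z$, then for every direction $v$ of type 1,
$$\limsup_n\big|g_v(a^n(z),b^n(z))-\partial_v\phi(z)\big|\le4\eta .$$

*Proof.* Appendix C.

Part i) leads to the upper bound on $d_n$. Part ii), together with Lemmas 1 and 2, leads to the matching lower bound.

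## V. Conclusion

For a fixed finite-alphabet source, almost all permutation vectors have the joint typicality exponent of independent sequences exactly when the Bethe value vanishes. The same value determines the exponent of the permutation vectors that dominate the average. When it is positive, we have shown only a strict gap for almost all permutation vectors. The existence and value of their limiting exponent are not settled here.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1, part i).* Realize the four outputs as a Markov chain $Y_a-Y_{a'}-X_i-Y_{b'}-Y_b$. Then
$$\langle a'-a,b'-b\rangle=I(Y_{a'};Y_{b'}|Y_a)-I(Y_{a'};Y_b|Y_a),$$
which is nonnegative by data processing.

*Part ii).* Suppose first that $w$ is scalar, and let $w'$ be an independent copy. By part i),
$$\mathbb E\langle a(w)-a(w'),b(w)-b(w')\rangle\ge0,$$
which is the claim. In general, apply this to the last coordinate with the others held fixed. The resulting mixtures are still nondecreasing in the other coordinates, so induction completes the proof.

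*Part iii).* Let $u$ be a small function on $\mathcal X_i$ with $\sum_xp_i(x)u(x)=0$. Let $a$ have posterior $p_i(1+u)$ with probability $q$, and posterior $p_i(1-qu/(1-q))$ otherwise. As $q\to0$,
$$q^{-1}\langle a,b\rangle\to\mathbb E_{\mu\sim b}\,\Lambda(1+\mu\cdot u).$$
All Taylor coefficients of $\Lambda(1+x)$ of positive order are nonzero. Hence these limits determine all moments of $\mu\cdot u$ for every $u$, and therefore determine $b$. ∎

*Lemma 2.* Let $(a,b)$ be subfixed, and replace $a_i$ by $a_i'=T_i^Q(\tilde b)$. The maps $T^P,T^Q$ preserve degradation, so the new pair is subfixed. By (3), the value of $B_z$ changes by
$$t_i\big\langle a_i'-a_i,\ T_i^P(\tilde a)-b_i\big\rangle,\tag{6}$$
which is nonnegative by Lemma 1 i). The same holds for an update of $b_i$. Updating the $2k$ coordinates cyclically gives a monotone sequence, and its limit is fixed by continuity.

For a superfixed pair the sequence decreases. Both differences in (6) then change sign, so (6) is again nonnegative. ∎

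## Appendix B: Proof of Lemma 3

Given the census, fix one assignment of vertex data. For each color and letter, choose a uniform perfect matching between the left and right sockets whose role is an edge. Then rename the vertices of each side uniformly. This produces the uniform graph.

i) The vertex data for the two censuses can be coupled to differ at $O(d)$ vertices. A uniform perfect matching remains uniform if one specified socket is replaced by another. It also remains uniform if one specified socket on each side is deleted and their partners are joined. The two families of matchings are related by $O(d)$ such operations and their inverses.

ii) The graph is a function of independent uniform permutations of total degree $O(n)$. A transposition in any of them changes $O(1)$ vertices. Expose the permutations one value at a time. The resulting martingale has $O(n)$ bounded differences, and Azuma's inequality applies, as in [25].

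iii) The census has entropy $O(\log n)$ and $H(\sigma)=O(n)$. It therefore suffices to compare two censuses within $2n^{9/10}$ of each other. Under the coupling of part i), each of $O$ and $(\sigma,O)$ can be recovered from its counterpart using $O(n^{9/10}\log n)$ bits. Hence the two values of $H(\sigma,O)-H(O)$ differ by $o(n)$.

For the last claim, fix $\gamma>0$ and suppose that
$$A=\{o:-\log\Pr(o)\le q_n\}$$
has probability at least $\gamma$. Then $|A|\le e^{q_n}$, and some census within the stated tolerance gives $A$ conditional probability at least $\gamma/2$.

By parts ii) and i), $O$ is w.h.p. within distance $O(n^{9/10})$ of $A$. This neighborhood has at most $e^{q_n+o(n)}$ elements, so $-\log\Pr(O)\le q_n+o(n)$ w.h.p. Thus all fixed quantiles of $-\log\Pr(O)$ agree up to $o(n)$. ∎

## Appendix C: Proofs of Lemmas 4 and 5

### 1) Inserting one item

A *class* of sockets is specified by a side and a color. An *item* uses $r$ distinct classes. It draws letters $x=(x_1,\dots,x_r)$ and a vector of outputs $y$ from a law $\kappa$, independently of everything else. Each letter has the marginal $p_i$ of its color. In its $\ell$th class, the item occupies a uniform vacant socket $U_\ell$ with letter $x_\ell$. The observer sees $(U,y)$.

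Edges and probes are items. We use two further kinds.

- A *test* has one letter $\xi$ and no output.
- A *left star* is a new left vertex with prescribed roles and a label drawn from $P$. Its edges occupy right sockets, and its probes supply $y$. Right stars are defined symmetrically.

Given all labels and letters, the placement is a uniform injection within each class and letter. Hence the order of insertion is immaterial, and deleting items gives the model without them.

For parameters in $\Omega$, a positive fraction of every class stays vacant. Outside an event of probability $e^{-c\sqrt n}$, the letter frequencies among vacant sockets are within $n^{-1/4}$ of $p_i$ at all times. This event contributes only $o(1)$ to the estimates below, and we omit it. We obtain:

**(U)** The sockets of tests in distinct classes are jointly uniform over the vacant sockets up to a factor $1+o(1)$. This holds given $O$ and also given $(\sigma,O)$.

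Let $\kappa_0$ be the product of the one-dimensional marginals of $\kappa$. Let $\Pr_0$ refer to inserting $r$ independent tests in place of the item. Bayes' rule gives
$$Z:=\frac{\Pr(U,y|O)}{\Pr_0(U|O)\,\kappa_0(y)}=\sum_x\frac{\kappa(x,y)}{\kappa_0(x,y)}\,{\Pr}_0(\xi=x|U,O).\tag{7}$$
In particular, $Z$ is bounded by a constant. Since $Z$ is a likelihood ratio, $\log Z$ has bounded conditional second moment, and $0\le\mathbb E[\log Z|O]\le c$.

Applying the same calculation with $\sigma$ known, and using (U), gives
$$I(\sigma;U,y|O)=D(\kappa\|\kappa_0)-\mathbb E\log Z+o(1).\tag{8}$$
The term $D(\kappa\|\kappa_0)$ equals $H(p_i)$ for an edge and $I(W)$ for a probe.

A left star also adds the uncertainty of its own label $X'$. If $E$ is its set of edge colors, then
$$H(X'|X'_E,y)-D(\kappa\|\kappa_0)=H(P)-\sum_{i\in E}H(p_i)-\sum_{\text{its probes}}I(W).\tag{9}$$
These are exactly the linear terms removed in the definition of $\phi_n$.

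### 2) Moving in an elementary direction

The graph $G_n(z)$ is exchangeable. By Hoeffding's inequalities, its census is w.h.p. within $n^{9/10}$ of the expected census for the following rule: the roles are independent across colors and independent of the label, with probabilities $t_i/\alpha^S$ and $h^S_{i,W}/\alpha^S$.

Let $v$ be elementary and $z+sv\in\Omega$. For a direction of type 1, insert $sn+O(1)$ edges or probes.

For a left star direction, insert $sn+O(1)$ stars. Prescribe their role vectors in the proportions of the product law specified by $v$. The role laws of the old and new left vertices are product laws that differ in at most one color. Their mixture is therefore a product law, namely that of $G_n(z+sv)$.

Tag the stars and rename the vertices uniformly. The resulting graph is exchangeable. Its limiting census is that of $G_n(z+sv)$ with tags drawn independently given the roles, and such tags carry no information about $\sigma$. By Lemma 3 iii), the two graphs have the same conditional entropy up to $o(n)$. Right stars are treated in the same way.

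Writing $Z_q$ for the ratio (7) of the $q$th inserted item, (8) and (9) give
$$\phi_n(z+sv)-\phi_n(z)=\frac1n\sum_q\mathbb E\log Z_q+o(1).\tag{10}$$
The argument also applies when left stars are followed by probes on the right, or right stars by probes on the left.

Let $O_q$ be the observation after $q$ insertions, and put $\Delta_q=\mathbb E[\log Z_q|O_{q-1}]$. By (7),
$$\sum_q\log Z_q=\log\Pr(O_{\rm final})-\log\Pr(O_0)-\sum_q\log\big[{\Pr}_0(U_q|O_{q-1})\,\kappa_0(y_q)\big].$$
Each of the three terms is within $o_P(n)$ of a deterministic number. For the first two this is Lemma 3 iii), since ordering the items or renaming the vertices changes probabilities only by constant factors. For the third it follows from (U) and the law of large numbers.

The martingale $\sum_q(\log Z_q-\Delta_q)$ has variance $O(n)$, and the $\Delta_q$ are bounded. Therefore
$$\frac1n\sum_q\Delta_q=\phi_n(z+sv)-\phi_n(z)+o_P(1).\tag{11}$$

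### 3) Proof of Lemma 4

By (10), an elementary move of length $s$ changes $\phi_n$ by at most $cs+o(1)$. Nearby points $z,z'$ are joined by such moves and their inverses, of total length $O(|z-z'|)$. Since $\Omega$ is convex,
$$\limsup_n|\phi_n(z)-\phi_n(z')|\le c|z-z'|$$
throughout $\Omega$. A diagonal argument on a countable dense set gives the Lipschitz limit.

If all $t_i=0$, Lemma 3 iii) lets us treat the vertices as independent. The information that the probes of a vertex give about its label is $\sum I(W)$ minus the total correlation of their outputs. Hence $\phi=\Phi$ at such points.

Now consider the graph of $(X,\Pi)$ conditioned on the typicality event of Theorem 2. It is exchangeable. By (1) and (2), its left type $P'$ satisfies $D(P'\|P)=O(n^{-1/3}\log n)$ w.h.p. Pinsker's inequality puts its census within $n^{9/10}$ of $(nP,nQ)$.

On its support, the conditional law of $(X,\Pi)$ is $P^n(x)u_n(\pi)/\mathbb Ef_{\epsilon_n}(\Pi)$. Consequently,
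$$\frac1nH(\sigma|O)=d_n+H(P)+H(Q)-\sum_iH(p_i)+o(1).$$

Keep each edge independently with probability $\tau<1$. The result is exchangeable and has the limiting census of $G_n(z_\tau)$, where $z_\tau$ has $\alpha^{\rm L}=\alpha^{\rm R}=1$, $t_i=\tau$ and $h=0$.

If $N$ edges of color $i$ were removed, at least $N!/|\mathcal X_i|^N$ of the $N!$ completions preserve the letters. Given the labels, these completions are equally likely. Restoring the edges therefore gives at most $N\log|\mathcal X_i|$ nats about $\sigma$. Hence
$$|d_n-\phi_n(z_\tau)|\le c(1-\tau)+o(1).$$
Letting $\tau\to1$ gives $\phi(z^*)=\lim d_n$. The last identity follows in the same way, because $\phi_n(z/2)=\frac12\phi_{\lfloor n/2\rfloor}(z)+o(1)$ by Lemma 3 iii). ∎

### 4) Proof of Lemma 5

Insert a test of color $i$ on the left of $G_n(z)$. Let $b_i^n(z)$ be the channel from its letter $\xi$ to $(U,O_0)$. Let $\hat b_i$ be the random channel from $\xi$ to $U$ given $O_0$, so that $b_i^n(z)$ is its mean. Define $a_i^n(z)$ and $\hat a_i$ using a test on the right. Since items can be deleted, $a^n(z)$ and $b^n(z)$ are nondecreasing in $(t,h)$.

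We claim that, under the stated differentiability assumptions,
$$g_v(\hat a,\hat b)\longrightarrow\partial_v\phi(z)\quad\text{in probability.}\tag{12}$$

Make the move from $z$ to $z+sv$. Let $O^+$ be the final observation together with one further noiseless probe in each class used by the move. For such a class $\ell$ and an observation $O$, let $J_\ell(O)=I(\xi;U,O)$ for a test in that class. This quantity is nondecreasing as items are added, and it equals $\mathbb E\log Z$ for a noiseless probe.

Let $e_\ell$ be the coordinate direction of that probe. By (10) and monotonicity,
$$\frac{\phi_n(z)-\phi_n(z-se_\ell)}s-o(1)\le J_\ell(O_0)\le J_\ell(O^+)\le\frac{\phi_n(z+sv+se_\ell)-\phi_n(z+sv)}s+o(1).$$
Let $n\to\infty$ and then $s\to0$. By differentiability, both outer expressions tend to $\partial_{e_\ell}\phi(z)$. Thus $J_\ell(O^+)-J_\ell(O_0)\to0$ in this iterated limit.

Insert independent tests in the classes used by the $q$th item. The chain rule gives
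$$\mathbb E\,D\Big({\Pr}_0(\xi|U,O_{q-1})\,\Big\|\prod_\ell{\Pr}_0(\xi_\ell|U_\ell,O_0)\Big)\le\sum_\ell\big[J_\ell(O^+)-J_\ell(O_0)\big].\tag{13}$$
Here we used that, from the viewpoint of one test, each of the others reveals no more than a noiseless probe.

Now $\Delta_q$ is the mean of $\Lambda(Z)$ under $\Pr_0(U|O_{q-1})\kappa_0(y)$, with $Z$ given by (7). We make two replacements in this expression.

- We replace the joint posterior by the product in (13). By Pinsker's inequality and uniform continuity of $\Lambda$, the $L^1$ error vanishes in the iterated limit, uniformly in $q$.
- We replace the law of $U$ by $\prod_\ell\Pr_0(U_\ell|O_0)$. Only an $O(s)$ fraction of the vacant sockets has been filled, so by (U) the error is $O(s)+o(1)$.

The resulting expression is the total correlation of the components of $y$ and the outputs of the relevant channels $\hat a_i,\hat b_i$ applied to the item's letters. Its average over $q$ is $g_v(\hat a,\hat b)+o(1)$. Comparing with (11) and letting $s\to0$ proves (12). For directions of type 1, only differentiability in $(t,h)$ was used.

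There are finitely many elementary directions. By (12) we can select realizations of $(\hat a,\hat b)$ along which all their gains converge. Any limit point proves part i).

For probe directions, part ii) follows by taking expectations in (12). In particular, $\langle W,\hat b_i-b_i^n\rangle$ and $\langle\hat a_i-a_i^n,W\rangle$ tend to zero in probability for every $W\in\mathcal W_i$. By (4),
$$|\langle\hat a_i,\hat b_i\rangle-\langle a_i^n,b_i^n\rangle|\le|\langle\hat a_i,\hat b_i-b_i^n\rangle|+|\langle\hat a_i-a_i^n,b_i^n\rangle|\le4\eta+o_P(1).$$
Together with (12), this proves part ii) for edge directions. ∎

## Appendix D: Proof of Theorem 2

### 1) Lower bound on $d_n$

Take a limit $\phi$ along a subsequence on which $d_n$ tends to $\liminf d_n$. Keep $\alpha^{\rm L}=\alpha^{\rm R}=1$ and fix $\tau<1$. Let $\mathcal K$ be the compact set of parameters for which all $t_i$ equal a common value $t$ and
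$$t+\sum_Wh^S_{i,W}=\tau\quad\text{for all }S,i.$$
Let $w$ have independent coordinates, uniform on $[0,\zeta]$, in all the $t_i$ and $h$ directions. For small $\zeta$, define $\bar\phi(z)=\mathbb E\phi(z+w)$ on $\mathcal K$.

By Rademacher's theorem, Lemma 5 ii) applies at $z+w$ for almost every $w$. Apply Lemma 1 ii) to $a^n(z+w)$ and $b^n(z+w)$, and let $(\bar a,\bar b)$ be a limit point of their averages over $w$. All gains are bounded, so we obtain
$$
\begin{aligned}
\partial_{t_i}\bar\phi(z)&\ge\langle\bar a_i,\bar b_i\rangle-4\eta,\\
\partial_{h^{\rm L}_{i,W}}\bar\phi(z)&\le\langle W,\bar b_i\rangle+4\eta,\\
\partial_{h^{\rm R}_{i,W}}\bar\phi(z)&\le\langle\bar a_i,W\rangle+4\eta.
\end{aligned}\tag{14}
$$

The upper semicontinuous function
$$F=\Phi-\bar\phi-17k\eta\,t$$
attains its maximum on $\mathcal K$ at some point $z$. We show that $t=0$ there.

Suppose that $t>0$. Among the fixed pairs attaining $\Phi(z)$, choose $(a,b)$ to minimize $\sum_i[I(a_i)+I(b_i)]$. Using (4), choose $W_i$ approximating $\bar a_i$ and $W_i'$ approximating $b_i$.

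Let $v$ be the direction that decreases every $t_i$ at unit rate and increases every $h^{\rm L}_{i,W_i}$ and $h^{\rm R}_{i,W_i'}$ at unit rate. Then $z+sv\in\mathcal K$ for small $s>0$. By (14),
$$\partial_v\bar\phi(z)\le\sum_i\langle\bar a_i,b_i\rangle+14k\eta.\tag{15}$$

We bound $\Phi(z+sv)$ in two steps.

*First, decrease the $t_i$ by $s$, reaching a point $z_s$.* The pair $(a,b)$ is superfixed at $z_s$. By Lemma 2 and (5), there is a pair $(a^s,b^s)\preceq(a,b)$, fixed at $z_s$, with
$$B_{z_s}(a^s,b^s)\ge\Phi(z)-s\sum_i\langle a_i,b_i\rangle-O(s^2).$$
Every limit point of $(a^s,b^s)$ as $s\to0$ is fixed at $z$, attains $\Phi(z)$, and lies below $(a,b)$. The minimal choice of $(a,b)$ therefore forces $(a^s,b^s)\to(a,b)$.

*Second, add the probes.* The pair $(a^s,b^s)$ is subfixed at $z+sv$. Lemma 2 and (5) give
$$
\begin{aligned}
\Phi(z+sv)-\Phi(z)&\ge s\sum_i\big[\langle W_i,b_i\rangle+\langle a_i,W_i'\rangle-\langle a_i,b_i\rangle\big]-o(s)\\
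&\ge s\Big[\sum_i\langle\bar a_i,b_i\rangle-2k\eta\Big]-o(s).
\end{aligned}
$$

Combining this with (15) yields $F(z+sv)-F(z)\ge k\eta s-o(s)$, which contradicts maximality.

Hence the maximum occurs at $t=0$. There $\Phi=\phi$ by Lemma 4, so $\max F=O(\zeta)$. Evaluating $F$ at $z_\tau$ and letting $\zeta\to0$ gives
$$\phi(z_\tau)\ge\Phi(z_\tau)-17k\eta.$$
A pair attaining $B^*$ is superfixed at $z_\tau$, so $\liminf_{\tau\to1}\Phi(z_\tau)\ge B^*$ by Lemma 2. It follows that
$$\liminf d_n=\phi(z^*)\ge B^*-17k\eta.$$
Since $\eta$ is arbitrary, $\liminf d_n\ge B^*$.

### 2) Upper bound on $d_n$

By (2), $\bar d:=\limsup d_n\le C$. Take a limit $\phi$ along a subsequence on which $d_n\to\bar d$. Let $z$ be an interior point of differentiability, and let $(a,b)$ be given by Lemma 5 i).

Consider the two left star directions in which color $i$ is vacant and probed by $W$, respectively. Their difference is the coordinate direction of $h^{\rm L}_{i,W}$. Linearity of the derivative and (3) give
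$$\langle W,T_i^P(\tilde a)\rangle=\langle W,b_i\rangle.$$
The same argument applies on the right. By (4), every channel $m\in\mathcal M_i$ then satisfies
$$|\langle m,T_i^P(\tilde a)-b_i\rangle|\le2\eta,\qquad|\langle m,T_i^Q(\tilde b)-a_i\rangle|\le2\eta.\tag{16}$$
The vector $\alpha^{\rm L}v^{\rm L}+\alpha^{\rm R}v^{\rm R}$ equals $z$ with every $t_i$ doubled. Hence
$$z\cdot\nabla\phi(z)=B_z(a,b).\tag{17}$$

For every $\delta>0$ there is $\eta>0$ such that (16) and $\|z-z^*\|_1\le\eta$ imply $B_z(a,b)\le B^*+\delta$. Otherwise, compactness and Lemma 1 iii) would give a fixed point at $z^*$ of value at least $B^*+\delta$. Choose $\eta$ in this way from the start.

Scaling $z$ by $\beta$ leaves $\tilde a,\tilde b$ unchanged and multiplies $B_z$ by $\beta$. By (17) and Fubini's theorem, almost every $z\in\Omega$ within $\eta$ of $z^*$ satisfies
$$\frac{d}{d\beta}\phi(\beta z)\le B^*+\delta\quad\text{for almost every }\beta\in[\tfrac12,1].$$
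Integrate over $\beta$ and let $z\to z^*$. Lemma 4 gives
$$\bar d=\phi(z^*)\le\phi(z^*/2)+\tfrac12(B^*+\delta)\le\tfrac12\bar d+\tfrac12(B^*+\delta).$$
Thus $\bar d\le B^*+\delta$ for every $\delta>0$, and $d_n\to B^*$.

### 3) Convergence in probability

By (2),
$$\frac1n\log\frac{\nu_n(\Pi^*)}{u_n(\Pi^*)}=\frac1n\log f_{\epsilon_n}(\Pi^*)+C+o(1).$$
The left side has mean $d_n$ and concentrates by Lemma 3 iii). It is bounded above, and it is below $-x$ with probability at most $e^{-nx}$. It is therefore uniformly integrable and converges in probability to $B^*$. ∎

## Appendix E: Proof of Theorem 1

Let $d(\pi,\pi')$ be the number of indices $j$ such that $\pi_i(j)\ne\pi'_i(j)$ for some $i$. Then
$$d(\pi,\pi')\le\gamma n\quad\Longrightarrow\quad f_{\epsilon+\gamma}(\pi)\ge f_\epsilon(\pi').\tag{18}$$

*Part i).* The upper bound follows from (2) and Markov's inequality.

By Theorem 2, there is a set $A$ with $\nu_n(A)\to1$ on which $f_{\epsilon_n}=e^{-nC+o(n)}$ uniformly. On this set $\nu_n/u_n=e^{o(n)}$, so $u_n(A)\ge e^{-o(n)}$.

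Apply Lemma 3 ii), with one-letter alphabets, to the distance from $A$. It shows that $\Pi$ is w.h.p. within distance $o(n)$ of $A$. The lower bound now follows from (18).

*Part ii).* Let
$$A=\{\pi:f_{\epsilon_n}(\pi)\ge e^{-n(C-B^*/2)}\}.$$
Theorem 2 gives $\nu_n(A)\to1$. Choose $\gamma>0$ with $\omega(2\gamma)\le B^*/4$, and let $A^+$ be the $\gamma n$-neighborhood of $A$. By (18), for large $n$ we have $f_{2\gamma}\ge e^{-n(C-B^*/2)}$ on $A^+$. Hence $u_n(A^+)\to0$ by (2).

Let $\nu_{P',Q'}$ be the law of $\Pi$ given that $X$ and $\Pi X$ have types $P'$ and $Q'$. Since $\nu_n(A)\to1$, some sequence of type pairs tending to $(P,Q)$ gives $A$ probability at least $1/2$.

By Lemma 3 i), there is $\gamma'>0$ such that, for large $n$, every type pair within $\gamma'$ of $(P,Q)$ gives the $\gamma n/2$-neighborhood of $A$ probability at least $1/2$. For all these pairs, Lemma 3 ii) gives
$$\nu_{P',Q'}(\Pi\notin A^+)\le2e^{-c\gamma^2n}.$$

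Take $\epsilon$ small compared with $\gamma'$. Every other pair with $Q'$ in the typical range has $D(P'\|P)\ge c\gamma'^2$. Summing (1) over the polynomially many pairs gives
$$\mathbb E\big[f_\epsilon(\Pi)\mathbb 1\{\Pi\notin A^+\}\big]\le e^{-n(C-\omega(\epsilon)+3\delta)+o(n)}$$
for some $\delta>0$ independent of $\epsilon$. Once $\omega(\epsilon)\le\delta$, Markov's inequality completes the proof. ∎

## Appendix F: Proof of Proposition 1

*Part i).* Let $(a,b)$ be a fixed point, and let $Y=(Y_1,\dots,Y_k)$ be the outputs of $a$ under $P$. Since $b_i=T_i^P(a)$,
$$J_i:=I(X_i;Y)=I(a_i)+I(b_i)-\langle a_i,b_i\rangle.$$
Apply the first hypothesis to the posterior given $Y$ and average. This gives
$$\sum_i\lambda_iJ_i\le I(X_1,\dots,X_k;Y)=\sum_iI(a_i)-\psi_P(a).$$
In the same way,
$$\sum_i(1-\lambda_i)J_i\le\sum_iI(b_i)-\psi_Q(b).$$
Adding the two inequalities shows that the value of $(a,b)$ is at most zero. For $k=2$, data processing gives the hypotheses with $\lambda_1=\lambda_2=1/2$.

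*Part ii).* Every fixed point is degraded with respect to all iterates of $T^P$ started from the noiseless channels. These iterates describe broadcasting of the hidden sign on a tree with branching number $k-1$ and edge correlation $\rho$. If $(k-1)\rho^2\le1$, the information between the root and the signs at depth $j$ tends to zero [27]. Only the useless fixed point remains, so $B^*=0$.

Now suppose that $(k-1)\rho^2>1$. For a symmetric binary channel, let $m_{2r}$ be the $2r$th moment of the posterior mean, and put $\chi=m_2$. Expanding $\Lambda$ gives
$$\langle a,b\rangle=\sum_{r\ge1}\frac{m_{2r}(a)m_{2r}(b)}{2r(2r-1)}.$$
All these moments increase with the channel. Hence, for $a\preceq a'$,
$$\langle a'-a,a'-a\rangle\ge\tfrac12\big(\chi(a')-\chi(a)\big)^2.\tag{19}$$
Estimating $X_i$ linearly from the other $k-1$ posterior means gives
$$\chi\big(T_i^P(a,\dots,a)\big)\ge\frac{(k-1)\rho^2\chi(a)}{1+(k-2)\rho\chi(a)}.\tag{20}$$

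Consider the parameter $z$ with $\alpha^{\rm L}=\alpha^{\rm R}=1$, $t_i=1-s$, and noiseless probes of density $s\in(0,\frac12)$ in every class. Starting from $a^{(0)}=\mathbf o$, let $a^{(j+1)}$ be the output of $T_i^P$ when all its inputs equal $(1-s)a^{(j)}+s\mathbf e$. This sequence increases, and $\chi(a^{(1)})>0$.

By (20), there are $c,\chi_0>0$, independent of $s$, such that $\chi$ grows by a factor at least $1+c$ at each step while it is at most $\chi_0$. At the step where it first exceeds $\chi_0$, it therefore increases by at least $c\chi_0/(1+c)$.

Pass from $a^{(j)}$ to $a^{(j+1)}$ in each of the $2k$ coordinates in turn. All intermediate pairs are subfixed, and the computation in (6) shows that $B_z$ never decreases from its nonnegative initial value. By (19), the first update of the step just described increases $B_z$ by a constant independent of $s$.

Lemma 2 now bounds $\Phi(z)$ away from zero uniformly in $s$. Upper semicontinuity as $s\to0$ gives $B^*>0$. ∎
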